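# Zeno Behavior Is Exceptional in Event-Triggered Control of Nondegenerate, Nonscalar Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative event-triggering rule can exhibit Zeno behavior in time-delay systems, and an exponentially decaying term has been added to its threshold for this reason. We show that the obstruction is exceptional once the state has dimension at least two. We consider continuously differentiable systems with finitely many constant delays and an input-to-state stability Lyapunov functional. The relative threshold is smooth, with slope less than one and positive at the origin. Under a nondegeneracy condition on the delayed terms, the $C^1$ initial functions that lead to Zeno behavior form a meagre set, which is null for every Gaussian measure of full support. Neither the restriction on the dimension nor the nondegeneracy condition can be dropped.

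For time-invariant systems, we also prove that with the exponential term every solution has a positive minimum inter-event time, for any prescribed decay rate of that term. This requires a spectral condition and a relative threshold that is small enough for the chosen rate. Without the exponential term, a Zeno-free solution can then lack such a bound only by decaying faster than that rate. The nondegeneracy and spectral conditions hold for almost every linear plant of dimension at least two, and for a machine tool model.

## I. Introduction

In [1], Tabuada showed that a delay-free system can be stabilized, with a positive minimum inter-event time, by updating the control whenever the sampling error reaches a threshold determined by the current state. A time-delay system, however, can reach the origin in finite time while its history is nonzero, and the updates then accumulate. Zhang and Gharesifard [2] exhibited this Zeno behavior in a scalar equation and removed it with impulses. Zhang, Gharesifard, and Braverman [3] instead added a term $ae^{-bt}$ to the threshold, and obtained a minimum inter-event time for small $b$. In [4] they proved that this rule is asymptotically stabilizing and Zeno-free for every $a,b>0$.

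Related modifications have been studied for linear delay systems [5] and for linear infinite-dimensional systems [6]. The connection between Zeno behavior and zeros of the threshold is examined in [7], [8].

Two questions remain after [4]. The first is whether the added term is needed beyond the scalar case. The term makes the controller depend on a clock, and it can destroy the linear bound of the state by the initial data. The second is whether large values of $b$ are compatible with a minimum inter-event time.

In this paper, we prove that the original rule, with $a=0$, is Zeno-free for almost every initial function if the state has dimension at least two and the delayed terms are nondegenerate (Theorem 1). The system may be nonlinear and time-varying. The threshold need not be small beyond what stability requires, provided that it is smooth with slope less than one and positive at the origin. We then give a spectral condition under which a time-invariant system has a minimum inter-event time along every solution, for $a>0$ and any given $b$, when the relative threshold is small enough (Theorem 2). These results require more regularity than [3], [4]: the data are continuously differentiable and the delays are discrete.

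A generic curve in the plane misses the origin, but this does not prove Theorem 1. The solution depends discontinuously on the initial function, and it undergoes infinitely many state-dependent updates before reaching the origin. These updates could in principle steer an open set of solutions into it. Zeno solutions are known to be exceptional in certain volume-preserving hybrid systems [9], but no invariant volume is available here. Our proof uses a contraction property of the final sequence of events, together with an interpolation property of the variational equation.

Section II formulates the problem. Section III contains the interpolation lemma and a sampling inequality, and Section IV the main results. Examples are given in Section V and conclusions in Section VI.

## II. Problem Formulation

Let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal C=\mathcal C([-\tau,0],\mathbb R^n)$ carry the supremum norm $\|\cdot\|_\tau$. Let $X=\mathcal C^1([-\tau,0],\mathbb R^n)$ carry its usual norm. We write $x_t(s)=x(t+s)$, and $\mathcal K_\infty$ denotes the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

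Consider the sampled-data system

$$
\begin{cases}
\dot x(t)=f\big(t,x(t),x(t-\tau_1),\dots,x(t-\tau_N),u(t)\big),\\
u(t)=k(x(t_i)),\quad t\in[t_i,t_{i+1}),\\
x_0=\varphi,
\end{cases}\tag{1}
$$

where $t_0=0$, $N\ge1$, and $0=\tau_0<\tau_1<\dots<\tau_N=\tau$. The maps $f$ and $k$ are continuously differentiable, $f(t,0,\dots,0)=0$, and $k(0)=0$. Put $\xi_i=x(t_i)$. On $[t_i,t_{i+1})$, denote the held state by $\xi(t)=\xi_i$ and the sampling error by $\epsilon(t)=\xi_i-x(t)$.

As in [3], [4], the event times are

$$
t_{i+1}=\inf\big\{t\ge t_i \mid \chi(\|\xi_i-x(t)\|)=\sigma\alpha_1(\|x(t)\|)+\chi(ae^{-bt})\big\},\tag{2}
$$

with $a\ge0$ and $b>0$.

**Assumption II.1.** There are a functional $V$, continuous along solutions, functions $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ with $\chi$ convex, and a constant $\mu>\sigma>0$ such that

- (i) $\alpha_1(\|\phi(0)\|)\le V(t,\phi)\le\alpha_2(\|\phi\|_\tau)$;
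- (ii) $\mathrm D^+V\le-\mu V+\chi(\|\epsilon\|)$ along solutions;
- (iii) $\rho:=\chi^{-1}\circ(\sigma\alpha_1)$ is continuously differentiable on $[0,\infty)$, with $\rho'<1$ and $\kappa:=\rho'(0)>0$.

Conditions (i) and (ii) follow from the Lyapunov assumption of [3], [4]. If $\chi$ and $\alpha_1$ are multiples of the same power, then $\rho(s)=\kappa s$, and (iii) says that $\kappa<1$.

Rule (2) gives $\mathrm D^+V\le-(\mu-\sigma)V+\chi(ae^{-bt})$. Hence solutions are bounded, and those defined for all time tend to zero. For $a>0$ there is no Zeno behavior [4], since on bounded intervals the speed is bounded and the threshold is bounded away from zero.

For $a=0$ we have

$$
\alpha_1(\|x(t)\|)\le\alpha_2(\|\varphi\|_\tau)\,e^{-(\mu-\sigma)t}\tag{3}
$$

as long as the solution exists. In this case $t_{i+1}$ is the first zero after $t_i$ of $g(x(t),\xi_i)$, where

$$
g(x,\xi)=\|x-\xi\|-\rho(\|x\|).
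$$

Let $T(\varphi)=\lim t_i$, with $T(\varphi)=\infty$ if there are finitely many events. The solution is *Zeno* if $T(\varphi)<\infty$. If $\varphi(0)=0$, then $T(\varphi)=0$. Otherwise $\|\xi(t)\|\le2\|x(t)\|$, and by induction $x(t)\ne0$ on $[0,T(\varphi))$. A Zeno solution is Lipschitz on $[0,T(\varphi))$ and satisfies $\rho(\|\xi_{i+1}\|)=\|\xi_{i+1}-\xi_i\|\to0$. It therefore extends continuously to $T(\varphi)$, with $x(T(\varphi))=0$.

The next assumption is the nondegeneracy condition. It involves neither $k$ nor the triggering rule.

**Assumption II.2.** One of the following holds.

- **(A)** The state splits into $d\ge1$ blocks $x^1,\dots,x^d$ of equal size, and only $x^1$ appears with a delay. For $j<d$, the block $f^j$ depends on the current state only through $x^1,\dots,x^{j+1}$, and $\partial f^j/\partial x^{j+1}$ is everywhere invertible. The variable $x^1(t-\tau)$ appears only in $f^d$, and the Jacobian of $f^d$ with respect to it is everywhere invertible.
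- **(B)** $N=1$, $f=A_0x(t)+A_1x(t-\tau)+Bu$, and there is no $\lambda\in\mathbb C$ such that $\det(\lambda I-A_0-zA_1)=0$ for all $z\in\mathbb C$.

With $d=1$, (A) asks only that the Jacobian with respect to the longest delay be invertible. With $d=2$, it covers mechanical systems $\ddot q=F(t,q,\dot q,q(t-\tau),u)$ with $\partial F/\partial q(t-\tau)$ invertible. Condition (B) allows $A_1$ to have any positive rank. In both cases, some scalar component $f_*$ of $f$ has a nowhere vanishing gradient with respect to $x(t-\tau)$.

To give meaning to "almost every", we use a notion of null set of the type studied in [10]. A set $Z\subset X$ is *negligible* if the following holds for every countable dense set $H\subset X$: the set $Z$ is covered by countably many closed sets $F$, each of which meets all lines parallel to some nonzero $h\in H$ in sets of length zero. Countable unions of negligible sets are negligible.

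A negligible set is meagre, because each such $F$ has empty interior. It is also null for every Gaussian measure $\mathbb P$ on $X$ of full support, centered or not. Indeed, choose $H$ in the Cameron–Martin space of $\mathbb P$, which is dense. Fubini's theorem gives $\mathbb P(F+\lambda h)=0$ for some $\lambda$, and translation by $\lambda h$ preserves null sets [11, Ch. 2].

## III. Interpolation Lemma and Sampling Inequality

Assumptions II.1 and II.2 hold throughout this section, and $a=0$.

Let $x$ solve the first equation of (1) on $[0,S]$ for a bounded measurable input. Let $A_l(t)$ be the Jacobian of $f$ with respect to $x(t-\tau_l)$ along this solution. For $h\in X$, denote by $y^h$ the solution of

$$
\dot y(t)=\sum_{l=0}^N A_l(t)\,y(t-\tau_l),\qquad y_0=h.\tag{4}
$$

This is the derivative of the solution with respect to the initial function when the input signal is kept fixed. The following lemma is a multipoint form of pointwise completeness, a property that general delay equations may lack [12].

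**Lemma 1.** *If $E\subset[-\tau,S]$ is compact and countable, then $\{y^h|_E\mid h\in X\}$ is dense in $\mathcal C(E,\mathbb R^n)$. In particular, the values of $y^h$ on a finite set can be prescribed arbitrarily.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a finite row-vector measure $\Lambda$ on $E$ that annihilates every $y^h$ is zero. Such a measure is purely atomic. Extend the $A_l$ by zero outside $[0,S]$. Let the row vector $p$ vanish outside $[0,S]$ and solve the Volterra equation

$$
p(s)=\Lambda([s,S])+\int_s^S w(t)\,dt\quad(0\le s\le S),\qquad
w(t):=\sum_{l=0}^Np(t+\tau_l)A_l(t+\tau_l).\tag{5}
$$

Integration by parts gives

$$
0=\int d\Lambda\,y^h=\int_{[-\tau,0)}d\Lambda\,h+p(0)h(0)+\int_{-\tau}^0w(t)h(t)\,dt
$$

for all $h\in X$. The atomic and absolutely continuous parts must vanish separately. Thus $\Lambda=0$ on $[-\tau,0)$, $p(0)=0$, and $w=0$ almost everywhere on $[-\tau,0]$.

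Off the closed countable set $E'=E\cup\{0,S\}$, the function $p$ is locally absolutely continuous, and $\dot p=-w$ almost everywhere on $(-\tau,\infty)$. In particular, a component of $w$ vanishes almost everywhere on any subinterval where the same component of $p$ does. We claim that $p=0$ almost everywhere.

Suppose (A) holds, and that $p=0$ almost everywhere on $(-\infty,s)$ for some $s\ge0$. This is true for $s=0$. For almost every $t\in(s-\tau,s-\tau_{N-1})$, the identity $w(t)=0$ reduces to $p(t+\tau)A_N(t+\tau)=0$. Hence the last block $p^d$ vanishes almost everywhere on $J=(s,s+\tau-\tau_{N-1})$. If $p^d,\dots,p^j$ vanish on $J$ and $j\ge2$, then

$$
0=w^j=p^{j-1}\,\partial f^{j-1}/\partial x^j\quad\text{on }J\cap[0,S],
$$

because $x^j$ is not delayed. So $p^{j-1}$ vanishes on $J$ as well. Thus $p=0$ almost everywhere on $J$, and finitely many such steps prove the claim.

Suppose (B) holds. All but countably many points of $(0,\tau)$ lie in an interval whose translates by multiples of $\tau$ miss $E'$. On such an interval, the functions $p_j(s)=p(s+j\tau)$ satisfy

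$$
-\dot p_j=p_jA_0+p_{j+1}A_1\quad(j\ge0),\qquad p_0A_1=0,
$$

and $p_j=0$ for large $j$. If they are not all zero, this finite linear system is unobservable from the output $p_0A_1$. There are then $\lambda\in\mathbb C$ and finitely many row vectors $\pi_j$, not all zero, with $\lambda\pi_j=\pi_jA_0+\pi_{j+1}A_1$ and $\pi_0A_1=0$. It follows that

$$
\Big(\sum_j\pi_jz^{-j}\Big)(\lambda I-A_0-zA_1)=0\quad\text{for all }z\ne0,
$$

which contradicts (B). The claim is proved.

Now (5) gives $\Lambda([s,S])=0$ for $s=0$ and for almost every $s\in(0,S]$. By left continuity, this holds for every $s$, so $\Lambda=0$. ∎

We will use two criteria for negligibility.

**Lemma 2.**

*(a) Let $G$ be a real $C^1$ function on an open subset of $\mathbb R\times X$. The set of $\varphi$ for which $G=\partial_tG=0$ and $\partial_\varphi G\neq0$ at some point $(t,\varphi)$ is negligible.*

*(b) Let $Z\subset X$ and $T:Z\to\mathbb R$. Suppose that for each $\varphi\in Z$ there are a nonempty open set $O\subset X$ and $\delta>0$ such that $T(\varphi+\lambda h)>T(\varphi)$ whenever $\varphi+\lambda h\in Z$, $h\in O$, and $0<|\lambda|<\delta$. Then $Z$ is negligible.*

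*Proof.* Fix a countable dense set $H$.

(a) Each of the points $(t,\varphi)$ is interior to a product $J\times\mathcal B$ of a compact interval and a closed ball on which $\partial_\varphi G\,h\ne0$ for some $h\in H$. Countably many such products suffice. The set $F$ of $\varphi\in\mathcal B$ with $G=\partial_tG=0$ for some $t\in J$ is closed. Along a line $\varphi+\lambda h$, the zeros of $G$ in $J\times\mathcal B$ lie on countably many $C^1$ graphs $\lambda=\ell(t)$. The points of $F$ correspond to critical values of the functions $\ell$, and these have measure zero by Sard's theorem.

(b) For nonzero $h\in H$ and $j\in\mathbb N$, let $Z_{h,j}$ consist of the points at which the hypothesis holds with $\delta=1/j$ and with $O$ the open ball of radius $1/j$ about $h$. These sets cover $Z$. The set $\Gamma=\{\lambda\tilde h\mid \tilde h\in O,\ 0<|\lambda|<1/j\}$ is open and symmetric. Two points of $Z_{h,j}$ cannot differ by an element of $\Gamma$, since each would have a larger value of $T$ than the other. As $\Gamma$ is open, the same is true of the closure of $Z_{h,j}$. This closure therefore meets every line parallel to $h$ in a discrete set. ∎

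The event $t_{i+1}$ is called *transversal* if the left derivative of $g(x(t),\xi_i)$ at $t_{i+1}$ is nonzero. Let $R_i$ be the set of $\varphi\in X$ with $\varphi(0)\ne0$ whose events $t_1,\dots,t_i$ exist and are transversal. Define

$$
v(t)=f\big(t,0,x(t-\tau_1),\dots,x(t-\tau_N),0\big).
$$

If $T=T(\varphi)<\infty$, then $v$ is piecewise $C^1$ on $[0,T]$, because only finitely many events precede $T-\tau_1$. We call $\varphi$ *regular* if $\varphi(0)\neq0$, all its events are transversal, and, in case $T<\infty$, the vectors $v(T)$ and $\dot v(T^-)$ are not both zero.

**Lemma 3.**

*(a) The set $R_i$ is open, and $t_j,\xi_j$ ($j\le i$) are $C^1$ functions on it. Their derivatives at $\varphi$ vanish on every $h$ with $y^h(t_0)=\dots=y^h(t_i)=0$.*

*(b) The initial functions that are not regular form a negligible set.*

*Proof.* (a) First regard the switching times $0<s_1<\dots<s_i$ and the held states $\eta_0,\dots,\eta_i$ as independent parameters. For $t>s_i$, the solution is a $C^1$ function of $t$, $\varphi$, and these parameters. To see this, let $\Phi$ be the fundamental matrix of (4). By Gronwall's inequality and variation of constants, the derivatives with respect to $\varphi$, $s_j$, and $\eta_j$ are

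$$
h\mapsto y^h(t),\qquad \Phi(t,s_j)\big[\dot x(s_j^-)-\dot x(s_j^+)\big],\qquad \int\Phi(t,s)\,\partial_uf\,Dk(\eta_j)\,ds,
$$

where the integral is over the $j$th holding interval up to time $t$. These expressions are continuous in all arguments, and so is $\dot x(t)$.

Statement (a) is clear for $i=0$. Assume it for $i$. For $\varphi\in R_i$, let $x^{[i]}(t,\varphi)$ be the solution obtained by suppressing all events after $t_i$. It is $C^1$ on the part of its domain where $t>t_i(\varphi)$. By the chain rule,

$$
y^h(t_0)=\dots=y^h(t_i)=0\quad\Longrightarrow\quad\partial_\varphi x^{[i]}(t,\varphi)h=y^h(t)\qquad(t_i<t\le t_{i+1}).\tag{6}
$$

Put $G_i(t,\varphi)=g(x^{[i]}(t,\varphi),\xi_i(\varphi))$. This function is negative on $[t_i,t_{i+1})$. It is $C^1$ near $(t_{i+1},\varphi)$, since there $x\neq0$ and $x\ne\xi_i$. If the event is transversal, the implicit function theorem shows that $t_{i+1}$ and $\xi_{i+1}$ are $C^1$ near $\varphi$. If $y^h$ vanishes at $t_0,\dots,t_{i+1}$, then $\partial_\varphi G_i\,h=0$ by (6), so their derivatives vanish on $h$. This completes the induction.

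(b) The set $\{\varphi(0)=0\}$ is clearly negligible. Suppose that $\varphi\in R_i$ and that $t_{i+1}$ is not transversal. Then $G_i=\partial_tG_i=0$ at $(t_{i+1},\varphi)$, while $\|\nabla_xg\|\ge1-\rho'>0$. By Lemma 1, choose $h$ with $y^h(t_j)=0$ for $j\le i$ and $y^h(t_{i+1})=\nabla_xg$. Then (6) gives $\partial_\varphi G_i\,h>0$, so Lemma 2(a) applies.

It remains to treat the case in which all events are transversal, $0<T<\infty$, and $v(T)=\dot v(T^-)=0$. Put $s_l=T-\tau_l$ for $1\le l\le N$. If $s_l>0$, define $i_l$ by $t_{i_l}<s_l\le t_{i_l+1}$. Otherwise put $i_l=-1$, and let $x^{[-1]}(\cdot,\varphi)$ be $\varphi$ continued to $t>0$ along its tangent line. The function

$$
G(t,\varphi)=f_*\big(t,0,x^{[i_1]}(t-\tau_1,\varphi),\dots,x^{[i_N]}(t-\tau_N,\varphi),0\big)
$$

is $C^1$ near $(T,\varphi)$ and agrees with a component of $v$ just before $T$. Hence $G=\partial_tG=0$ at this point.

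Let $l\geq1$ be the smallest index for which the gradient $\gamma_l$ of $f_*$ with respect to the $l$th delayed argument is nonzero there. It exists by Assumption II.2. Choose $h$ with $y^h(s_l)=\gamma_l$ and with $y^h=0$ at $s_{l+1},\dots,s_N$ and at all $t_j<s_l$. By (6), $\partial_\varphi G\,h=\|\gamma_l\|^2>0$. There are countably many choices of $(i_1,\dots,i_N)$, so Lemma 2(a) completes the proof. ∎

The next lemma is the main estimate. It compares the infinitely many final events of two Zeno solutions. Quantities belonging to the second solution carry a tilde.

**Lemma 4.** *Let $\varphi$ be regular with $T=T(\varphi)<\infty$. Then $x(t)/\|x(t)\|$ tends to a unit vector $e$ as $t\uparrow T$. Moreover, there are $J_0$ and $C$, depending only on this solution, with the following property. If $J\ge J_0$, and $\tilde x$ is a Zeno solution with $\tilde T\le T$ and $\tilde t_J\ge t_{J_0}$, then*

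$$
\int_{[\max\{t_J,\tilde t_J\},\,\tilde T)}\|\tilde\xi(t)-\xi(t)\|\,dt\le C\,(T-t_J)\big(\|\tilde\xi_J-\xi_J\|+\Delta\big),\tag{7}
$$

*where $\Delta=\sup_{j\ge J}\|\tilde x(\tilde t_j)-x(\tilde t_j)\|$.*

*Proof.* Let $\nu=1$ if $v(T)\ne0$, and $\nu=2$ otherwise. Then $v(t)=-c\nu(T-t)^{\nu-1}(e+o(1))$ as $t\uparrow T$, for some $c>0$ and some unit vector $e$. Since $\|\xi\|\le2\|x\|$, we have $\dot x=v+O(\|x\|)$. Gronwall's inequality, applied backward from $x(T)=0$, gives $x=O((T-t)^\nu)$. Therefore

$$
\dot x(t)=-c\nu(T-t)^{\nu-1}(e+o(1)),\qquad x(t)=c(T-t)^\nu(e+o(1)).\tag{8}
$$

In particular, $r(t)=\|x(t)\|$ satisfies $\dot r=-c\nu(T-t)^{\nu-1}(1+o(1))$. Near $T$ we can thus write $x(t)=\gamma(r(t))$, where $\gamma$ is Lipschitz and $\gamma'(r)\to e$ as $r\to0$.

Put $r_j=r(t_j)$ and define

$$
Q(r,\bar r)=\|\gamma(\bar r)-\gamma(r)\|-\rho(r),\qquad 0\le r\le\bar r\le r_{J_0}.
$$

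The chords of $\gamma$ have directions close to $e$. So, for large $J_0$, both partial derivatives of $Q(r,\bar r)-\bar r+(1+\kappa)r$ are bounded by $\kappa/4$ almost everywhere. We also take $J_0$ so large that $\|\gamma'\|\le2$ and that, after $t_{J_0}$,

$$
r(t)\le2c(T-t)^\nu,\qquad -\dot r(t)\ge\tfrac12c\nu(T-t)^{\nu-1}.
$$

The triggering rule says that $Q(r_{j+1},r_j)=0$. Hence $r_j/r_{j+1}\to1+\kappa$, and by (8) the numbers $T-t_j$ decay geometrically. Thus

$$
\sum_{j>J}(T-t_j)\le C_1(T-t_J)\qquad(J\ge J_0).\tag{9}
$$

Now evaluate the *first* solution at the event times of the second, and put $\tilde r_j=r(\tilde t_j)$ for $j\ge J$. Then $\|\tilde\xi_j-\gamma(\tilde r_j)\|\le\Delta$. The triggering rule for $\tilde x$ and the bound $\rho'<1$ give $|Q(\tilde r_{j+1},\tilde r_j)|\le3\Delta$. With $\delta_j=|\tilde r_j-r_j|$, we obtain

$$
(1+\tfrac34\kappa)\,\delta_{j+1}\le(1+\tfrac14\kappa)\,\delta_j+3\Delta .
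$$

By induction, $\delta_j\le D:=\max\{\delta_J,6\Delta/\kappa\}$ for all $j\ge J$. Note that $\delta_J\le\|\tilde\xi_J-\xi_J\|+\Delta$.

It follows that $\|\tilde\xi_j-\xi_j\|\le\Delta+2D$. For the event times, the lower bound on $-\dot r$ gives

$$
D\ge\tfrac c2\big|(T-t_j)^\nu-(T-\tilde t_j)^\nu\big|\ge\tfrac c2(T-t_j)^{\nu-1}|\tilde t_j-t_j|.
$$

Since $\|\xi_j-\xi_{j-1}\|=\rho(r_j)\le2c(T-t_j)^\nu$, we conclude that

$$
\|\xi_j-\xi_{j-1}\|\,|\tilde t_j-t_j|\le4D\,(T-t_j).\tag{10}
$$

Finally, let $\zeta(t)=\xi_j$ on $[\tilde t_j,\tilde t_{j+1})$. On the interval in (7), we have $\|\tilde\xi-\zeta\|\le\Delta+2D$ and

$$
\zeta(t)-\xi(t)=\sum_{j>J}(\xi_j-\xi_{j-1})\big(\mathbf 1_{t\ge\tilde t_j}-\mathbf 1_{t\ge t_j}\big).
$$

By (9) and (10), the integral in (7) is at most $(\Delta+2D+4C_1D)(T-t_J)$. ∎

## IV. Main Results

We first show that the exponential term is not needed to exclude Zeno behavior for almost every initial function.

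**Theorem 1.** *Suppose that Assumptions II.1 and II.2 hold, that $n\ge2$, and that $a=0$ in (2). Then there is a negligible set $\mathcal N\subset X$ such that, for every $\varphi\in X\setminus\mathcal N$, the solution of (1) has finitely many events on each bounded interval and satisfies (3) for all $t\ge0$. Moreover, for each $S>0$, the set $\{\varphi\in X\mid T(\varphi)\le S\}$ is nowhere dense.*

*Proof.* Let $Z$ be the set of regular initial functions with $T(\varphi)<\infty$, and let $\mathcal N$ be the union of $Z$ and the nonregular functions. By Lemma 3(b), it suffices for the first assertion to prove that $Z$ is negligible.

Fix $\varphi\in Z$ and put $T=T(\varphi)$. By Lemma 2(b), it is enough to find $h\in X$ for which there is no sequence

$$
\tilde\varphi=\varphi+\lambda\tilde h\in Z,\qquad 0\ne\lambda\to0,\qquad\tilde h\to h,\qquad \tilde T\le T.\tag{11}
$$

We first record three estimates that hold along any sequence (11), for any $h$.

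First, $\tilde t_j\to t_j$ for each $j$, by Lemma 3(a). Both sequences of event times increase and are bounded by $T=\lim t_j$. Hence $\sup_j|\tilde t_j-t_j|\to0$ and $\tilde T\to T$.

Second, let $\bar x$ be the solution on $[0,T]$ with initial function $\tilde\varphi$ and with the *unperturbed* input $k(\xi(t))$. Then $\bar x=x+\lambda y^h+o(\lambda)$ uniformly. Put

$$
I=\int_0^{\tilde T}\|\tilde\xi(t)-\xi(t)\|\,dt .
$$

By (3) and Gronwall's inequality, $\|\tilde x-\bar x\|\le LI$ on $[0,\tilde T]$, where $L$ depends only on $\varphi$. Consequently,

$$
\|\tilde x(t)-x(t)-\lambda y^h(t)\|\le LI+o(\lambda)\quad\text{uniformly on }[0,\tilde T].\tag{12}
$$

Third, by Lemma 3(a), the derivatives of $t_j$ and $\xi_j$ for $j\le J$ are linear functions of $y^h(t_0),\dots,y^h(t_J)$. So there is a constant $K_J$, independent of $h$, such that

$$
\int_0^{\max\{t_J,\tilde t_J\}}\|\tilde\xi-\xi\|\,dt+\|\tilde\xi_J-\xi_J\|\le K_J|\lambda|\max_{j\le J}\|y^h(t_j)\|+o(\lambda).\tag{13}
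$$

We now choose $h$. Take $e$, $J_0$, and $C$ from Lemma 4, and put $\varepsilon=1/(20(1+L))$. Choose $J>J_0$ with $C(T-t_J)\le\varepsilon$, and then $\theta\in(0,1/4)$ with $K_J\theta\le\varepsilon$. Since $n\ge2$, there is a unit vector $q$ orthogonal to $e$. Lemma 1, applied to $E=\{t_0,t_1,\dots\}\cup\{T\}$, gives $h$ such that

$$
\|y^h(t_j)\|\le\theta\quad(j\le J),\qquad\|y^h(t)-q\|\le\theta\quad\text{at all other points of }E.
$$

Suppose that a sequence (11) exists for this $h$. Eventually, the left side of (13) is at most $2\varepsilon|\lambda|$. By (12), the uniform continuity of $y^h$, and the first estimate, the number $\Delta$ in Lemma 4 eventually satisfies $\Delta\le2|\lambda|+LI$. Combining (7) and (13), we get

$$
I\le2\varepsilon|\lambda|+\varepsilon\big(2\varepsilon|\lambda|+2|\lambda|+LI\big)\le5\varepsilon|\lambda|+\tfrac12I .
$$

Hence $LI\le10\varepsilon L|\lambda|\le|\lambda|/2$.

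Now evaluate (12) at $\tilde T$, where $\tilde x(\tilde T)=0$. Since $y^h(\tilde T)\to y^h(T)$, we obtain

$$
\|x(\tilde T)+\lambda q\|\le\big(\tfrac34+o(1)\big)|\lambda|.\tag{14}
$$

In particular, $x(\tilde T)=O(\lambda)$. The vector $x(\tilde T)$ is either zero or has direction tending to $e$, so $q^\top x(\tilde T)=o(\lambda)$. The component along $q$ of the vector in (14) therefore has modulus $(1+o(1))|\lambda|$. This is a contradiction, and $Z$ is negligible.

For the last assertion, let $\varphi\notin\mathcal N$. Increase $S$ slightly if necessary, so that $t_i<S<t_{i+1}$ for some $i$. Then $\varphi\in R_i$ and $G_i<0$ on $[t_i,S]$. Both facts persist near $\varphi$, so $T>S$ on a neighborhood of $\varphi$. Since $\mathcal N$ is meagre, such $\varphi$ are dense. ∎

**Remark 1.** Adding an arbitrarily small multiple of a Gaussian perturbation of full support to any initial function in $X$ makes its solution Zeno-free with probability one. The controller itself remains deterministic, and uses neither a clock nor the delayed state.

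**Remark 2.** If $\alpha_1$ and $\alpha_2$ are quadratic, (3) is an exponential estimate that is linear in $\|\varphi\|_\tau$. The corresponding estimate in [4] for $a>0$ contains a fractional power of $\|\varphi\|_\tau$, and a linear one can indeed fail. Consider a linear plant whose uncontrolled equation has an unbounded solution with $\varphi(0)=0$. For $a>0$ and small $\delta>0$, the solution from $\delta\varphi$ has $u=0$ and no event on any given bounded interval. Hence $\sup_t\|x(t)\|/\delta\to\infty$ as $\delta\to0$.

We next turn to lower bounds on the inter-event times. Let $f$ be time-invariant, and let

$$
\dot x(t)=\sum_{l=0}^NM_l\,x(t-\tau_l)\tag{15}
$$

be the linearization at zero of the loop with $u=k(x(t))$. Its characteristic roots are the zeros of $\det(\lambda I-\sum_lM_le^{-\lambda\tau_l})$. Denote by $U_\beta\subset\mathcal C$ the real generalized eigenspace of the roots with real part $\beta$.

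**Condition $\mathrm S(b)$.** The map $\phi\mapsto\phi(0)$ is injective on $U_\beta$ for every $\beta\ge-b$.

Only finitely many roots are involved. The map is injective on $U_\beta$ if the line $\operatorname{Re}\lambda=\beta$ carries just one simple real root. It is also injective if the line carries just one simple conjugate pair whose eigenvector has linearly independent real and imaginary parts. The second case requires $n\ge2$.

**Theorem 2.** *Let $f$ be time-invariant, let $b>0$, and suppose that $\mathrm S(b)$ holds. There are $\kappa_0,c>0$, depending only on $b$, the delays, and the first derivatives of $f$ and $k$ at zero, such that the following statements hold whenever Assumption II.1 holds with $\kappa\le\kappa_0$.*

*(i) If $a>0$, then every solution with $\varphi\in\mathcal C$ has a positive minimum inter-event time. If it has infinitely many events, then $\liminf_i(t_{i+1}-t_i)\ge c\kappa$.*

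*(ii) If $a=0$, then every Zeno-free solution either has the properties in (i) or satisfies $e^{bt}x(t)\to0$.*

*(iii) Suppose in addition that $a=0$, $n\ge2$, Assumption II.2 holds, and $f$, $k$, $\rho$ are linear. Let $m_b$ be the number of characteristic roots with real part at least $-b$, counted with multiplicity. For each Gaussian measure of full support on $X$, the properties in (i) hold outside a set of measure at most $C\kappa^{m_b}$, where $C$ does not depend on $\kappa$.*

*Proof.* Consider a Zeno-free solution, and recall that $x(t)\to0$. Put $\omega(t)=ae^{-bt}/\kappa$ and $z(t)=(x_t,\omega(t))\in\mathcal C\times\mathbb R$. Note that $z(t)\ne0$. Constants below do not depend on $\kappa$, $a$, or the solution.

Rule (2) has the form $\|\epsilon(t)\|=\Theta(t)$. By the convexity of $\chi$,

$$
\max\{\rho(\|x\|),ae^{-bt}\}\le\Theta\le\rho(\|x\|)+ae^{-bt}.
$$

Hence, for large $t$,

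$$
\tfrac14\kappa\big(\|x(t)\|+\omega(t)\big)\le\Theta(t)\le2\kappa\big(\|x(t)\|+\omega(t)\big).\tag{16}
$$

It follows that, for large $t$, $x$ solves (15) up to an error of norm at most $C\kappa\|z(t)\|$. Let $W(s)$ be the product of the solution semigroup of (15) and multiplication by $e^{-bs}$. For large $t$ and $0\le s\le2$, Gronwall's inequality gives

$$
\|z(t+s)-W(s)z(t)\|\le C\kappa\|z(t)\|,\qquad\|\dot x(t+s)\|\le C\|z(t)\|.\tag{17}
$$

Let $\beta_1>\dots>\beta_m=-b$ list $-b$ and the real parts of the roots that exceed it. By the spectral decomposition of linear delay equations [13, Ch. 7], there is an invariant splitting $\mathcal C\times\mathbb R=E_1\oplus\dots\oplus E_{m+1}$ with projections $P_l$. Here $E_l=U_{\beta_l}\times\{0\}$ for $l<m$, $E_m=U_{-b}\times\mathbb R$, and $W(1)$ has spectral radius less than $e^{-b}$ on $E_{m+1}$. Choose an equivalent norm with $|z|=\max_l|P_lz|$ and

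$$
\lambda_l^-|z|\le|W(1)z|\le\lambda_l^+|z|\quad\text{on }E_l,
$$

where $\lambda_{l+1}^+<\lambda_l^-$, $\lambda^-_{m+1}=0$, and $\lambda_{m+1}^+<e^{-b}$.

Put $z_j=z(j)$. By (17), $|z_{j+1}-W(1)z_j|\le\delta|z_j|$ for large $j$, with $\delta=C\kappa$. Take $\kappa_0$ so small that $2\delta<\lambda_l^--\lambda_{l+1}^+$ for all $l\le m$ and $\lambda_{m+1}^++\delta<e^{-b}$.

Let $l(j)$ be the smallest index with $|P_lz_j|=|z_j|$. If $l=l(j)$ and $i>l$, then

$$
|P_iz_{j+1}|\le(\lambda_i^++\delta)|z_j|<(\lambda_l^--\delta)|z_j|\le|P_lz_{j+1}|.
$$

So $l(j)$ is nonincreasing, and is eventually equal to a constant $l$. From then on, the ratios $\theta_j=|P_iz_j|/|z_j|\le1$ satisfy

$$
\theta_{j+1}\le\frac{\lambda_i^+\theta_j+\delta}{\lambda_l^--\delta}\quad(i>l),\qquad
\theta_{j+1}\ge\frac{\lambda_i^-\theta_j-\delta}{\lambda_l^++\delta}\quad(i<l).
$$

The first recursion contracts, so $\limsup\theta_j\le C\kappa$ for $i>l$. The second expands, so the boundedness of $\theta_j$ forces

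$$
\theta_j\le\frac{\delta}{\lambda_i^--\lambda_l^+-\delta}\le C\kappa\qquad(i<l)\tag{18}
$$

at every step from which the index equals $l$.

Suppose $l\le m$. By (17), for large $j$ and $0\le s\le2$, the point $z(j+s)$ lies within $C\kappa|z_j|$ of $W(s)P_lz_j$. On the finite-dimensional space $E_l$, the maps $W(s)$ have uniformly bounded inverses for these $s$. By $\mathrm S(b)$, the function $(\phi,\omega)\mapsto\|\phi(0)\|+|\omega|$ is a norm on $E_l$. After decreasing $\kappa_0$, we obtain

$$
\|x(t)\|+\omega(t)\ge c_1|z_j|\qquad\text{on }[j,j+2].
$$

If $t_i\in[j,j+1)$ and $t_{i+1}\le t_i+1$, then (16) and (17) give

$$
C|z_j|(t_{i+1}-t_i)\ge\Theta(t_{i+1})\ge\tfrac14\kappa c_1|z_j|.
$$

Hence $t_{i+1}-t_i\ge c\kappa$ for large $i$. The finitely many earlier inter-event times are positive.

Suppose $l=m+1$. Then $|z_{j+1}|\le(\lambda_{m+1}^++\delta)|z_j|$ for large $j$, so $e^{bt}z(t)\to0$. This is impossible if $a>0$. Statements (i) and (ii) follow.

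In case (iii), (17) holds for all $t\ge0$. If $l=m+1$, then $l(j)=m+1$ for every $j\ge0$. Inequality (18) at $j=0$ gives $\|P\varphi\|_\tau\le C\kappa\|\varphi\|_\tau$, where $P$ is the spectral projection onto $\bigoplus_{\beta\ge-b}U_\beta$.

This space has dimension $m_b$ and is contained in $X$, so $\zeta=P\varphi$ is a nondegenerate Gaussian vector in it. Write $\varphi$ as a linear function of $\zeta$ plus an independent Gaussian element $\psi$. For small $\kappa$, the last inequality implies $\|\zeta\|_\tau\le C\kappa\|\psi\|_\tau$. Since $\zeta$ has a bounded density, this has probability at most $C\kappa^{m_b}\,\mathbb E\|\psi\|_\tau^{m_b}$. The expectation is finite by Fernique's theorem [11, Ch. 2]. The Zeno solutions have probability zero by Theorem 1. ∎

**Remark 3.** The selection of a dominant spectral subspace follows the pattern of Perron-type theorems [14], [15]. For planar systems without delay, inter-event times under small relative thresholds are related to the eigenvalues in [16].

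**Remark 4.** The minimum inter-event time in [3] requires $b<\mu-\sigma$, a limit set by the Lyapunov functional. Theorem 2(i) allows any $b$ for which $\mathrm S(b)$ holds, at the price of a relative threshold whose admissible size depends on $b$. The asymptotic bound $c\kappa$ is common to all solutions, but the minimum over all events may depend on the solution.

The structural hypotheses of both theorems are typical in dimension two and higher.

**Proposition 1.** *Fix $n\ge2$, the delays, and matrices $B$ and $K$. Let $f=\sum_lA_lx(t-\tau_l)+Bu$ and $k(x)=Kx$. For Lebesgue-almost every $(A_0,\dots,A_N)$, Assumption II.2 holds, and $\mathrm S(b)$ holds for all $b>0$.*

*Proof.* Almost every $A_N$ is invertible, which gives (A) with $d=1$.

The matrix $M=[M_0\ \cdots\ M_N]$ is a translate of $[A_0\ \cdots\ A_N]$. Put $\mathbf e\phi=(\phi(-\tau_l))_{l=0}^N$. If a space $U$ of exponential polynomials consists of solutions of (15), then $M\mathbf e\phi=\dot\phi(0)$ on $U$. When $\mathbf e$ is injective on $U$, these are $n\dim U$ independent affine equations for $M$. So, if $U$ ranges over a smooth family of such spaces with fewer than $n\dim U$ parameters, the corresponding matrices form a null set. To check injectivity, note that a solution with $\mathbf e\phi=0$ satisfies

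$$
\phi(0)=\dot\phi(0)=\phi(-\tau)=0.\tag{19}
$$

A nonreal root $\beta+i\omega$ and an eigenvector give a two-dimensional space of modes $e^{\beta t}(c_1\cos\omega t+c_2\sin\omega t)$. By (19), $\mathbf e$ is injective on it. The spaces with a real eigenvector have $n+1<2n$ parameters. Those with $\sin\omega\tau=0$ form countably many families with $2n-1$ parameters. After discarding a null set, we may therefore assume that $\sin\omega\tau\ne0$ at every nonreal root, and that $c_1,c_2$ are linearly independent in every nonzero mode.

Suppose that a vertical line carries more than one simple real root or one simple conjugate pair. Then there is a space $U$ generated by two eigenfunctions on that line, or by a Jordan chain of length two. According as neither, one, or both generators belong to nonreal roots, $\dim U$ is $2$, $3$, or $4$. The number of parameters is at most $2n-1$, $3n-1$, or $4n-1$, respectively.

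It remains to check injectivity. Let $\phi=e^{\beta t}\psi\in U$ satisfy (19). If $\psi$ is affine, or is a constant plus a single oscillation, the first two conditions in (19) give $\psi=0$. In the remaining cases they give one of the forms

$$
\psi=c_1(\cos\omega t-\cos\tilde\omega t)+c_2\big(\sin\omega t-\tfrac{\omega}{\tilde\omega}\sin\tilde\omega t\big),\qquad
\psi=c_1\big(t\cos\omega t-\tfrac1\omega\sin\omega t\big)+c_2\,t\sin\omega t,
$$

where $\omega\neq\tilde\omega$ are positive and $(c_1,c_2)$ is the coefficient pair of a mode. If $\psi\ne0$, the independence of $c_1,c_2$ and the condition $\psi(-\tau)=0$ force both scalar factors to vanish at $-\tau$. In either case this implies $\sin\omega\tau=0$, which was excluded.

Thus, for almost every $M$, each nonzero $U_\beta$ comes from one simple real root or from one simple pair with independent $c_1,c_2$. This proves $\mathrm S(b)$ for all $b$. ∎

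## V. Illustrative Examples

**Example 1.** Consider the machine tool chatter model studied in [4]:

$$
\begin{cases}
\dot x_1=x_2+x_1^2x_2+u,\\
\dot x_2=-x_1-0.5x_2-0.3x_1(t-1)-x_1^3,
\end{cases}\qquad k(x)=-x_1 .
$$

The functional used there is

$$
V=\|x(t)\|^2+0.4\int_{t-1}^te^{-0.28(t-s)}\|x(s)\|^2ds .
$$

Since $\frac d{dt}\|x\|^2\le-x_1^2-0.7x_2^2+0.3x_1^2(t-1)+\|\epsilon\|^2$ and $0.4e^{-0.28}>0.3$, it satisfies $\dot V\le-0.28V+\|\epsilon\|^2$. So Assumption II.1 holds with $\rho(s)=\sqrt\sigma\,s$ for every $\sigma\in(0,0.28)$. Assumption II.2(A) holds with $d=2$, the two Jacobians being $1+x_1^2$ and $-0.3$.

Take $\sigma=0.16$, as in [4]. By Theorem 1, the rule $\|\epsilon\|=0.4\|x\|$, with no exponential term, is Zeno-free for almost every $\varphi\in X$, and gives

$$
\|x(t)\|\le\sqrt{1.4}\,\|\varphi\|_\tau\,e^{-0.06t}.
$$

We next verify $\mathrm S(b)$ for all $b$. With $\zeta=\lambda+3/4$ and $\gamma=0.3e^{3/4}$, the characteristic equation is

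$$
\zeta^2+\tfrac{15}{16}+\gamma e^{-\zeta}=0 .
$$

It has no real roots. A multiple root would satisfy $\zeta^2+2\zeta+\frac{15}{16}=0$ and hence be real, so all roots are simple.

Suppose that $\beta+i\omega$ and $\beta+i\tilde\omega$ are two values of $\zeta$ solving this equation, with $0<\omega<\tilde\omega$. Comparing moduli gives $\omega^2+\tilde\omega^2=\frac{15}8-2\beta^2$, so $\tilde\omega<\pi$. Taking imaginary parts gives $\sin\omega/\omega=2\beta e^\beta/\gamma=\sin\tilde\omega/\tilde\omega$. This is impossible on $(0,\pi)$. Finally, the eigenvector $(1,\lambda+1)^\top$ has independent real and imaginary parts.

Theorem 2(i) now shows that, for every $a,b>0$ and all $\sigma$ below a bound depending on $b$, every solution has a positive minimum inter-event time.

**Example 2.** The restriction $n\ge2$ in Theorem 1 is necessary. Consider

$$
\dot x(t)=-x(t-1)+u(t),\qquad k(x)=-3x,\qquad x\in\mathbb R^n .
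$$

The functional $V=\|x(t)\|^2+2\int_{t-1}^te^{-(t-s)/2}\|x(s)\|^2ds$ satisfies $\dot V\le-V/2+9\|\epsilon\|^2$. Hence both assumptions hold for $0<\sigma<1/2$. Let $a=0$.

For $n=1$, *every* solution is Zeno. Indeed, if $T(\varphi)>3$, then $x$ and $\xi$ have a constant sign on $[0,3]$, say positive. Then $\dot x(t)<-x(t-1)<0$ on $[1,3]$, and

$$
x(3)<x(2)-\int_1^2x(s)\,ds<0,
$$

which is a contradiction.

For $n\ge2$, almost no solution of the same equation is Zeno, by Theorem 1. The exceptional set is not empty, since it contains all initial functions with values in a line through the origin.

**Example 3.** Assumption II.2 cannot be omitted. Append to the scalar system of Example 2 the equation

$$
\dot x_2(t)=-3x_2(t)-e^{-3}c(t)\,x_2(t-1),
$$

where $c(t)=2\sin^2\pi t$ on $[1,2]$ and $c(t)=0$ elsewhere. This is a variant of an example of Winston and Yorke [17]. The functional of Example 2, with $n=2$, still verifies Assumption II.1.

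The function $z=e^{3t}x_2$ satisfies $\dot z=-c(t)z(t-1)$. It is constant on $[0,1]$, and it vanishes for $t\ge2$ because $\int_1^2c=1$. If $T(\varphi)>5$, then $x_1$ has a constant sign on $[2,5]$. So does its held value, since $\|\epsilon\|<|x_1|$ there. The argument of Example 2 again gives a contradiction. Thus every solution of this planar system is Zeno.

## VI. Conclusions

For smooth, nondegenerate delay systems of dimension at least two that satisfy Assumption II.1, the unmodified relative triggering rule has been shown to be Zeno-free for almost every initial function. For time-invariant systems satisfying a spectral condition, a sufficiently small relative threshold combined with the exponential term of [3], [4] gives every solution a minimum inter-event time, for any prescribed decay rate.

Two questions are left open. For $a=0$ and a fixed threshold, we have not shown that almost every solution has a minimum inter-event time. Theorem 2 confines the Zeno-free exceptions to rapidly decaying solutions, and bounds their probability in the linear case. Also, Assumption II.2 is sufficient but is not claimed to be necessary. It excludes, for example, plants with an actuator state that the delayed terms do not influence.
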